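\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\eps}{\epsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tO}{\tilde O}
\newcommand{\brho}{\bar\rho}
\DeclareMathOperator{\tr}{tr}

\title{Online Robust Mean Estimation in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online robust mean estimation, $n$ sensors reveal $M$-dimensional samples in $T$ batches of coordinates. An $\eps$-fraction of the sensors are corrupted, and each batch of the mean must be estimated when it arrives. For $(\eps,\delta)$-stable clean data, Kane, Diakonikolas, Xiao and Liu obtained $\ell_2$-error $O(\delta\log T)$, against $O(\delta)$ offline. Their algorithm rereads the whole history in every round, and so takes $\Omega(nMT)$ time on an input of size $nM$.

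We improve the running time and the error together. Under the same assumption and for every fixed $\beta>0$, we obtain the offline error $O(\delta)$ while spending in every round only $\tO(T^\beta)$ times the cost of reading that round's data. At the usual sample sizes for bounded-covariance and subgaussian distributions, we also obtain error $O(\delta\sqrt{\log\log T})$ in nearly linear total time $\tO(nM)$. The algorithms work on a tree of time intervals, each level of which adds only $O(\delta^2)$ to the squared error. Sublinear-time filtering lets us use a tree of depth $O(\log\log T)$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and Background}

The mean of a high-dimensional distribution can be estimated in polynomial time, with dimension-independent error, when a constant fraction of the samples are adversarial \cite{DKKLMS16,LRV16}. For the standard distribution families this can even be done in time nearly linear in the input \cite{CDG19,DHL19}. Offline, then, robustness costs little more than averaging.

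Kane, Diakonikolas, Xiao and Liu \cite{KDXL24} introduced an online version of the problem. It models a fixed group of data providers, such as sensors or workers in federated learning, who take part in a long sequence of estimation tasks.

\begin{definition}[Online Robust Mean Estimation \cite{KDXL24}]
Let $M=dT$, and let $\mathcal C$ be a multiset of $n$ clean points in $\R^M$, associated with an unknown mean $\mu^*$. An adversary inspects $\mathcal C$ and replaces at most $\eps n$ of its points. The result $x^{(1)},\dots,x^{(n)}$ is an \emph{$\eps$-corruption} of $\mathcal C$. In round $t=1,\dots,T$ the algorithm receives the $t$-th block $x^{(i)}_t\in\R^d$ of every point and outputs $\hat\mu_t\in\R^d$. Its \emph{error} is $\|\hat\mu-\mu^*\|_2$, where $\hat\mu=(\hat\mu_1,\dots,\hat\mu_T)$.
\end{definition}

Suppose $\mathcal C$ is $(\eps,\delta)$-stable (Definition~\ref{def:stable}), so that error $O(\delta)$ is achievable offline. Treating each round separately is fast, but only guarantees error $O(\delta\sqrt T)$. The main theorem of \cite{KDXL24} reduces this to $O(\delta\log T)$. It does so by examining, in every round, the covariance of all the coordinates seen so far. As written, this takes $\Omega(nMT)$ time, which is cubic when $d=1$ and $n$ is proportional to $M$. We ask whether one can have the benefit of the history without rereading it.

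\subsection{Our Results}

Our first result reduces both the error and the total running time. Throughout, $\tO$ hides powers of $\log(nM)$.

\begin{theorem}[Fast Online Robust Mean Estimation]\label{thm:intro}
Let $\eps>0$ be at most a small universal constant. Let $\mathcal C$ consist of $n$ independent samples from a distribution on $\R^M$ with mean $\mu^*$, in one of the following settings.
\begin{itemize}[leftmargin=*]
\item The covariance is at most $\Id$ and $n=\tilde\Omega(M/\eps)$. Put $\delta=\sqrt\eps$.
\item The distribution is subgaussian with covariance $\Id$ and $n=\tilde\Omega(M/\eps^2)$. Put $\delta=\eps\sqrt{\log(1/\eps)}$.
\end{itemize}
For every integer $K\ge2$ there is an online algorithm that, on an $\eps$-corruption of $\mathcal C$ and with probability at least $9/10$, has
\[
\text{total running time }\ \tO(K\,nM)\qquad\text{and error}\quad O\Big(\delta\sqrt{\log(2+\log_KT)}\Big).
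\]
\end{theorem}

The choice $K=2$ gives nearly linear time, and replaces the factor $\log T$ of \cite{KDXL24} by $\sqrt{\log\log T}$. The choice $K=\lceil T^\beta\rceil$ gives error $O(\delta\sqrt{\log(2/\beta)})$ for any $\beta\in(0,1]$, with no dependence on $T$. The sample sizes are those of \cite{KDXL24}. Theorem~\ref{thm:main} is the version for arbitrary stable sets.

The bound above is amortized over the rounds. Our second result limits the work in each round.

\begin{theorem}[Worst-Case Time per Round]\label{thm:worst}
Let $\eps>0$ be at most a small universal constant. For every integer $K\ge2$ there is an online algorithm that, on an $\eps$-corruption of any set that is $(\eps,\delta)$-stable with respect to $\mu^*$, spends $\tO(K\,nd)$ time in every round and has error $O(\delta(1+\log_KT))$ with probability at least $0.99$.
\end{theorem}

Thus, for every fixed $\beta>0$, the offline error $O(\delta)$ is achievable in time $\tO(nd\,T^\beta)$ per round, under exactly the hypothesis of \cite{KDXL24}. For identity-covariance Gaussians this is the $\tO(\eps)$ error requested in the first open question of that paper. Like the algorithm of \cite{KDXL24}, ours are given $\eps$, $\delta$ and $T$. Unlike it, they are randomized.

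\subsection{Overview of Techniques}

We keep a shrinking set of active sensors. Two tasks seem to require the whole history. We must find sensors whose small deviations have added up over many rounds. We must also account for the effect that a sensor had on our outputs before it was removed.

We arrange the rounds in a tree of depth $L$. A node performs both tasks on its own interval, and only at the moments when one of its children ends. For the second task, it holds the discrepancy between its past outputs and what the surviving sensors say about the same rounds. By solving a well-conditioned linear system, it turns the discrepancy into signed weights on the sensors, which it hands to its next child. The child has to track this weighted mean while further sensors disappear. A potential argument (Lemma~\ref{lem:energy}) shows that the levels compose \emph{additively}: the squared error is $O(L\delta^2)$, whatever the degrees of the nodes. A $K$-ary tree therefore gives error $O(\delta\sqrt{1+\log_KT})$ in time $\tO(KnM)$.

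To reduce the depth, we use the fact that a short interval has far more sensors than coordinates. Say $n\approx M$, and let a node have $m$ coordinates. Its covariance can be approximated from about $m$ sampled sensors, at cost $m^2$ rather than $nm$. The node can then afford $(M/m)^{\Omega(1)}$ children. The ratio $M/m$ thus grows doubly exponentially down the tree, and $L=O(\log\log T)$. Additivity is essential here, since a constant factor per level would bring back a power of $\log T$.

There are two difficulties. First, a sample can reveal that outliers exist, but we must also remove those outside the sample. We find the sensors with large outlier scores by reading a few coordinates of each. If removing these is not enough, then the outliers are numerous, and removing them pays for a full pass over the interval. Second, we cannot afford to compute the signed weights. However, the internal state depends only on the weights of the \emph{removed} sensors, and these we compute exactly. The other weights enter only the outputs, where unbiased estimates suffice.

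\subsection{Prior and Related Work}

\paragraph{Robust Mean Estimation}
The closest work is \cite{KDXL24}, and we know of no published improvement of its main theorem. See \cite{DK23} for the offline theory. The outer loop of our filter is the matrix multiplicative weights filter of Dong, Hopkins and Li \cite{DHL19}, including their use of sketched matrix exponentials. What we add is an implementation in amortized sublinear time. Our rule for removing sensors is the primal-dual rule of Bar-Yehuda and Even \cite{BE81}. The streaming algorithms of \cite{DKPP22} address a different model, in which whole samples arrive and one estimate is made at the end.

\paragraph{Causal Estimation and Matrix Completion}
At a single node, our correction step is a form of the indefinite least-squares recursion of $H^\infty$ estimation \cite{HSK99}. It is closely related to norm-preserving completion of matrices \cite{Par78,DKW82}. We prove directly the nested and inexact version that we need.

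\paragraph{Dynamic and Sublinear Algorithms}
Rebuilding on a hierarchy of intervals, and doing so in the background, are classical \cite{BS80,OvL81}. The shifted trees of Section~\ref{sec:worst} follow an idea of Chan \cite{Cha98}. We use length-squared sampling of rows \cite{FKV04,RV07} and of coordinates \cite{CHW12}. Locating only the large entries of a matrix-vector product is also a theme of fast interior point methods \cite{BLSS20}. Adil and Saranurak \cite{AS24} maintain a $(1+\eps)$-approximate top eigenvalue in nearly linear total time under decreasing updates. They expect this to be impossible under increasing updates, which are the kind that new coordinates produce. Our algorithms do not maintain such an approximation.

\subsection{Discussion and Open Problems}

We obtain error $O(\delta)$ with an overhead of $T^\beta$ in time, and nearly linear time with an overhead of $\sqrt{\log\log T}$ in error. We do not remove both overheads at once, and we prove no lower bound.

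\begin{question}
Is error $O(\delta)$ achievable online in total time $\tO(nM)$?
\end{question}

Our algorithms also store all past reports. It would be interesting to know what error is possible with polylogarithmic memory per sensor.

\section{Preliminaries}

\paragraph{Basic Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle A,B\rangle=\tr(AB)$ for symmetric matrices. For an interval of rounds $I=(a,b]$, the subscript $I$ denotes restriction to the coordinates of those rounds. Vectors on $I$ are padded with zeros when needed. Running time counts arithmetic operations and draws of uniform or Gaussian numbers. \emph{With high probability} (w.h.p.) means with failure probability $(2nM)^{-C}$, for a constant $C$ as large as we like. Our algorithms use polynomially many such events, each with fresh randomness, so we may assume that all of them hold.

We use the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ and two standard tail bounds.
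\begin{itemize}[leftmargin=*]
\item \emph{Matrix Bernstein} \cite[Corollary 6.2.1]{Tro15}. Let $Z$ be a random symmetric $m\times m$ matrix with $\|Z\|\le R$ and $\|\E Z^2\|\le V$. The average of $p$ independent copies is within $t$ of $\E Z$, except with probability $2m\exp\big(-\frac{pt^2/2}{V+2Rt/3}\big)$.
\item \emph{Johnson--Lindenstrauss.} If $\Gamma$ has $p$ rows of independent $N(0,1/p)$ entries and $v$ is fixed, then $0.9\|v\|^2\le\|\Gamma v\|^2\le1.1\|v\|^2$, except with probability $2e^{-\Omega(p)}$.
\end{itemize}

\paragraph{Weights and Projections}
Let $X\in\R^{n\times M}$ have rows $x^{(i)}/\sqrt n$. For nonempty $S\subseteq[n]$, let $\mathcal A_S$ be the affine space of vectors in $\R^n$ that are supported on $S$ and have sum $\sqrt n$. Let $u_S$ be its uniform element, and let $P_S$ be the orthogonal projection onto the vectors supported on $S$ with sum zero. The nearest point of $\mathcal A_S$ to $w$ is $\pi_S(w)=u_S+P_Sw$. Define
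\[
\mu(S)=X^\top u_S=\frac1{|S|}\sum_{i\in S}x^{(i)},\qquad
Q(S)=X^\top P_SX=\frac1n\sum_{i\in S}(x^{(i)}-\mu(S))(x^{(i)}-\mu(S))^\top .
\]
If $S'\subseteq S$, then $P_S-P_{S'}$ is an orthogonal projection and $\pi_{S'}\pi_S=\pi_{S'}$. Moreover,
\begin{equation}\label{eq:range}
w-\pi_{S'}(w)\in\operatorname{range}(P_S-P_{S'})\quad(w\in\mathcal A_S),\qquad \pi_{S'}(u_S)=u_{S'}.
\end{equation}
If also $|S'|\ge(1-2\eps)n$, then $\|u_S-u_{S'}\|^2=n/|S'|-n/|S|\le3\eps$.

\paragraph{Stability Condition}
We use the same condition as \cite{KDXL24}.

\begin{definition}\label{def:stable}
Let $\delta\ge\eps$. A multiset $\mathcal C$ is \emph{$(\eps,\delta)$-stable} with respect to $\mu^*$ if, for each unit vector $v$ and each $\mathcal C'\subseteq\mathcal C$ with $|\mathcal C'|\ge(1-\eps)|\mathcal C|$, the average of $\langle v,x-\mu^*\rangle$ over $\mathcal C'$ is within $\delta$ of $0$ and the average of $\langle v,x-\mu^*\rangle^2$ is within $\delta^2/\eps$ of $1$.
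\end{definition}

Stability is inherited by every set of coordinates. From now on the input is an $\eps$-corruption of such a set, with $\eps$ at most a small constant. Put
\[
\rho=\delta^2/\eps\ge\eps,\qquad\brho=\min\{1,\rho\},\qquad s=\lfloor\eps n\rfloor .
\]
We assume $s\ge1$, since otherwise the sample mean has error at most $\delta$. Let $G\subseteq[n]$ be the set of uncorrupted (\emph{good}) sensors. At most $s$ sensors are \emph{bad}. Call $S$ \emph{safe} if $|G\setminus S|\le s$. The \emph{excess covariance} of $S$ on $I$ is
\[
B_I(S)=Q_I(S)-(1-8\rho)\Id .
\]
It can only decrease in the semidefinite order as $S$ shrinks. In the next three lemmas we fix $I$ and omit it from the notation.

\begin{lemma}\label{lem:basic}
Any $s$ or fewer points of $\mathcal C$ satisfy $\frac1n\sum(x-\mu^*)(x-\mu^*)^\top\preceq3\rho\,\Id$. If $S$ is safe, then $B(S)\succeq0$, $\|B(S\cap G)\|\le9\rho$, and $\|\mu(S)-\mu^*\|\le5\delta+\sqrt{3\eps\|B(S)\|}$.
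\end{lemma}

\begin{proof}
For a unit vector $v$, the sum of $\langle v,x-\mu^*\rangle^2/n$ is at most $1+\rho$ over $\mathcal C$. It is at least $1-\eps-\rho$ after at most $s$ points are deleted. This gives the first claim.

The set $S'=S\cap G$ omits at most $2s$ points of $\mathcal C$. By Cauchy--Schwarz,
\[
\|\mu(S')-\mu^*\|\le\frac{\delta+\sqrt{2\eps\cdot6\rho}}{1-2\eps}\le5\delta .
\]
Hence $(1-7\rho-25\delta^2)\Id\preceq Q(S')\preceq(1+\rho)\Id$. Since $25\delta^2\le\rho$, we get $0\preceq B(S')\preceq9\rho\,\Id$, and so $B(S)\succeq0$. Finally $X^\top(P_S-P_{S'})X=B(S)-B(S')\preceq B(S)$. By \eqref{eq:range}, $\|X^\top(u_S-u_{S'})\|^2\le3\eps\|B(S)\|$.
\end{proof}

Fix $\alpha=10^{-4}$ and $\lambda_0=\kappa\rho$, where $\kappa$ is a sufficiently large constant. Above the scale $\lambda_0$, the excess covariance is essentially the contribution of the bad sensors.

\begin{lemma}\label{lem:bad}
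Let $S'\subseteq S$ be safe, and let $\lambda\ge\max\{\lambda_0,\|B(S)\|\}$. Put $c=\mu(S)$ and $\Sigma(R)=\frac1n\sum_{i\in R}(x^{(i)}-c)(x^{(i)}-c)^\top$. Then
\[
\|\Sigma(R)\|\le\alpha\lambda\quad\text{for }R\subseteq G,\ |R|\le s,\qquad\text{and}\qquad\|B(S')-\Sigma(S'\setminus G)\|\le\alpha\lambda .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}, the points $c$, $\mu(S')$ and $\mu(S'\cap G)$ are within $O(\sqrt{\eps\lambda})$ of $\mu^*$. So the first norm is at most $6\rho+O(\eps\lambda)$. Also $\|\Sigma(R)-Q(R)\|\le\|\mu(R)-c\|^2=O(\eps\lambda)$ for $R=S'$ and for $R=S'\cap G$. Subtracting, $\Sigma(S'\setminus G)$ is within $O(\eps\lambda)$ of $B(S')-B(S'\cap G)$. So the second norm is at most $9\rho+O(\eps\lambda)$. Both bounds are at most $\alpha\lambda$ for large $\kappa$ and small $\eps$.
\end{proof}

\paragraph{Sampling}
Let $I$ have at most $m$ coordinates. We say that $I$ is \emph{prepared} for $S$ if $\sum_{i\in S}\|x_I^{(i)}\|^2\le nm(1+\lambda_0)$, and the norms $\|x^{(i)}_I\|$ and the vector $\mu_I(S)$ are available.

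\begin{lemma}\label{lem:sample}
Let $I$ be prepared for a safe set $S$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Given a vector $y$ on $I$ and $\xi>0$, in time $\tO(n+m+nm(1+\rho)/\xi^2)$ we can draw independent unbiased estimates of the numbers $\langle x^{(i)},y\rangle$, $i\in S$, each with variance at most $\xi^2\|y\|^2$.
\item Given $\lambda\ge\max\{\lambda_0,\|B(S)\|\}$ and $\gamma\in(0,1)$, we can draw a symmetric matrix $\tilde B$ with $\|\tilde B-B(S)\|\le\gamma\lambda$ w.h.p. Drawing $\tilde B$, or applying it to a vector, takes time $\tO(n+m^2/(\gamma\brho)^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Assume $y\ne0$, and draw a coordinate $c$ with probability $y_c^2/\|y\|^2$. For any $x$, the variable $x_c\|y\|^2/y_c$ has mean $\langle x,y\rangle$ and second moment at most $\|x\|^2\|y\|^2$. For sensor $i$, average $1+\lfloor\|x^{(i)}\|^2/\xi^2\rfloor$ independent copies.

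(b) Let $z_i=x^{(i)}-\mu(S)$ and $N_i=2\|x^{(i)}\|^2+2\|\mu(S)\|^2\ge\|z_i\|^2$. By convexity, $N=\sum_{i\in S}N_i\le4nm(1+\lambda_0)$. We may assume $N>0$. Draw $i$ with probability $N_i/N$ and put $Z=\frac N{nN_i}z_iz_i^\top$. Then $\E Z=Q(S)$, $\|Z\|\le N/n$ and $\|\E Z^2\|\le(1+\lambda)N/n$. By matrix Bernstein, the average of
\[
\tO\big(m(1+\lambda_0)(1+\lambda)/(\gamma\lambda)^2\big)\le\tO\big(m/(\gamma\brho)^2\big)
\]
copies is within $\gamma\lambda$ of $Q(S)$ w.h.p. Store it as a list of vectors, and subtract $(1-8\rho)\Id$.
\end{proof}

\section{Fast Online Robust Mean Estimation}

This section proves the following theorem and derives Theorem~\ref{thm:intro} from it.

\begin{theorem}\label{thm:main}
Let $\eps>0$ be at most a small universal constant, and let the input be an $\eps$-corruption of a set that is $(\eps,\delta)$-stable with respect to $\mu^*$. For every integer $K\ge2$, each of the following is achieved by an online algorithm with probability at least $0.99$:
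\begin{enumerate}[label=(\alph*),leftmargin=*]
\item error $O\big(\delta\sqrt{1+\log_KT}\big)$ in time $\tO(KnM)$;
\item error $O\big(\delta\sqrt{\log(2+\log_KT)}\big)$ in time $\tO\big(K(nM+M^2/\brho^2)\big)$, where $\brho=\min\{1,\delta^2/\eps\}$.
\end{enumerate}
\end{theorem}

The two parts use the same algorithm, in \emph{exact mode} and in \emph{sampled mode} respectively. We describe the filter first, and then the correction of the outputs.

\subsection{Filtering an Interval}

Each sensor has a counter $\omega_i\in[0,1]$, which starts at $0$ and is never reset. The \emph{active set} is $S=\{i:\omega_i<1\}$. We maintain the invariant
\begin{equation}\label{eq:inv}
\sum_{i\in G}\omega_i\le\sum_{i\notin G}\omega_i .
\end{equation}
The right side is at most $s$, so \eqref{eq:inv} implies that $S$ is safe.

When a coordinate arrives, we \emph{prune}: we set $\omega_i=1$ for each sensor whose report is more than $2\sqrt{n(1+\rho)}$ from the median report. All good reports, and hence the median, lie within $\sqrt{n(1+\rho)}$ of the true mean. So only bad sensors are pruned. After pruning, every interval $I$ of revealed rounds has
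\[
\|B_I(S)\|\le\tr Q_I(S)+8\rho\le\lambda_{\max}:=4nM(1+\rho)+8\rho .
\]
Since $\rho\ge\eps\ge1/n$, we have $\lambda_{\max}/\lambda_0=O(n^2M)$.

Algorithm~\ref{alg:filter} then halves this bound repeatedly. In exact mode, $\tilde B$ stands for $B_I(S)$ and $\hat\sigma_i=\sigma_i$. In sampled mode, each $\tilde B$ is a fresh draw from Lemma~\ref{lem:sample}(b) for the current $S$, with $\gamma=\alpha$.

\begin{algorithm}[ht]
\caption{Filter$(I)$, with a real parameter $0<q\le s$ (in exact mode $q=s$)}\label{alg:filter}
\begin{algorithmic}[1]
\FOR{$\lambda=2^h\lambda_0,\,2^{h-1}\lambda_0,\dots,2\lambda_0$, where $h\ge0$ is least with $2^h\lambda_0\ge\lambda_{\max}$}
\STATE Set $c=\mu_I(S)$, $b=100\alpha\lambda n$ and $F=0$.
\FOR{$j=1,\dots,j_*=\lceil8\ln(2M)\rceil$}
\STATE Let $U=e^F/\tr e^F$. Compute a matrix $W$ with $\tO(1)$ rows and $\|W\|_F^2=2$ such that
$\sigma_i:=\|W(x_I^{(i)}-c)\|^2\ge(x_I^{(i)}-c)^\top U(x_I^{(i)}-c)$ for all $i\in S$.
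\STATE Compute $\hat\sigma_i\ge0$ with $|\sqrt{\hat\sigma_i}-\sqrt{\sigma_i}|\le\frac12\sqrt{b/q}$ for all $i\in S$. Run Trim$(\hat\sigma,q)$.
\STATE (Sampled mode only.) If $n\tr(W\tilde BW^\top)>8b$, make a \emph{full pass}: compute every $\sigma_i$ exactly and run Trim$(\sigma,s)$.
\STATE Set $A_j=(\tilde B+\alpha\lambda\Id)/(2\lambda)$ and $F\gets F+A_j$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\hrulefill\\
\textbf{Subroutine} Trim$(\hat\sigma,q)$. Call an active sensor $i$ \emph{charged} if $\hat\sigma_i\ge b/q$. While the charged active sensors have total $\hat\sigma_i$ above $b$, raise each of their counters $\omega_i$ continuously at rate $\hat\sigma_i$. A sensor leaves $S$ when its counter reaches $1$.
\end{algorithm}

\begin{lemma}\label{lem:filter}
Let $I$ be a pruned interval with at most $m$ coordinates, and suppose \eqref{eq:inv} holds. In sampled mode, suppose $I$ is kept prepared for the active set. Then w.h.p.\ Filter$(I)$ preserves \eqref{eq:inv} and ends with $\|B_I(S)\|\le\lambda_0$.

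In exact mode it takes time $\tO(nm)$. In sampled mode it takes time $\tO(n+m^2/\brho^2+qm/\brho)$, plus $\tO(nm)$ per full pass, and every full pass removes at least $q/2$ bad sensors.
\end{lemma}

\begin{proof}
Consider an outer iteration that starts with $\|B_I(S)\|\le\lambda$. We show that it ends with $\|B_I(S)\|\le\lambda/2$. Lemma~\ref{lem:bad} applies throughout, with center $c$.

\emph{Effect of Trim.} In either call, a charged sensor has $\hat\sigma_i/4\le\sigma_i\le9\hat\sigma_i/4$, and an uncharged active sensor has $\sigma_i\le9b/(4q)$. By Lemma~\ref{lem:bad}, any $s$ or fewer good sensors have total $\sigma_i$ at most $2\alpha\lambda n=b/50$. Every charged sensor has $\sigma_i\ge b/(4s)$, so fewer than $s$ good sensors are charged. Their total rate is therefore at most $4b/50<b/2$. Counters rise only while the total rate exceeds $b$, so \eqref{eq:inv} is preserved. When Trim stops, the charged active sensors have total $\sigma_i$ at most $9b/4$.

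Write
\[
Y=\sum_{i\in S\setminus G}\sigma_i=n\tr\big(W\Sigma(S\setminus G)W^\top\big)
\]
for the current total score of the bad sensors. After Trim with parameter $s$, we have $Y\le9b/4+s\cdot9b/(4s)=4.5b$.

\emph{The test.} By Lemma~\ref{lem:bad}, $\|\tilde B-\Sigma(S\setminus G)\|\le2\alpha\lambda$. So the quantity tested in line 6 is within $4\alpha\lambda n=b/25$ of $Y$. If no full pass is made, then $Y\le9b$. If one is made, it lowers $Y$ from at least $7.9b$ to at most $4.5b$. Sensors charged in line 5 account for at most $2.25b$ of this decrease. Each other sensor accounts for at most $9b/(4q)$. So the pass removes at least $1.15\cdot4q/9\ge q/2$ bad sensors.

\emph{Progress.} In both modes, line 7 is thus reached with $\langle U,\Sigma(S\setminus G)\rangle\le Y/n\le900\alpha\lambda$. It follows that $2\langle U,A_j\rangle\le903\alpha$. We also have $0\preceq B_I(S)/(2\lambda)\preceq A_j\preceq\Id$. Golden--Thompson and $e^{A_j}\preceq\Id+2A_j$ give
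\[
\tr e^{F+A_j}\le(1+903\alpha)\tr e^F .
\]
At the end of the inner loop, therefore, $\|F\|\le\ln M+903\alpha j_*$. Since $B_I(S)$ only decreases, $F\succeq j_*B_I(S)/(2\lambda)$. Hence $\|B_I(S)\|\le2\lambda(1/8+903\alpha)\le\lambda/2$.

\emph{Running time.} There are $\tO(1)$ iterations in all. Trim takes time $\tO(n)$, by sorting the charged sensors by $(1-\omega_i)/\hat\sigma_i$. The matrices $A_j$ are stored implicitly. Applying one takes time $O(nm)$ in exact mode and $\tO(n+m^2/\brho^2)$ in sampled mode.

For line 4, note that $0\preceq F\preceq j_*\Id$. So a Taylor polynomial $V$ of $e^{F/2}$ of degree $O(j_*)$ satisfies $0.9e^F\preceq V^2\preceq e^F$. Take $W=\sqrt2\,\Gamma V/\|\Gamma V\|_F$, with $\Gamma$ a Gaussian matrix with $\tO(1)$ rows. Apply Johnson--Lindenstrauss to the columns of $V$ and to the vectors $V(x_I^{(i)}-c)$. The required inequality follows because $2\cdot0.9\cdot0.9/1.1>1$.

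For line 5 in sampled mode, apply Lemma~\ref{lem:sample}(a) to each row $y$ of $W$ with $\xi^2=b/(32q)$. By Chebyshev's inequality, the median of $\tO(1)$ repetitions has error at most $2\xi\|y\|$ w.h.p. Subtracting $Wc$, we obtain $W(x_I^{(i)}-c)$ to within $2\sqrt2\xi=\frac12\sqrt{b/q}$. The cost is $\tO(n+m+qm(1+\rho)/\lambda)\le\tO(n+m+qm/\brho)$.
\end{proof}

\subsection{Correcting the Outputs}

Assume $T\ge2$. (For $T=1$ we prune, filter, and output $\mu(S)$.) Fix integers $1=T_0<T_1<\dots<T_L$, each dividing the next, with $T_{L-1}<T\le T_L$. Put $k_\ell=T_\ell/T_{\ell-1}$. The \emph{nodes} at level $\ell$ are the nonempty sets $(jT_\ell,(j+1)T_\ell]\cap[T]$. They form a tree whose leaves are the single rounds and whose root is $[T]$.

Let a node $I=(t_0,t_k]$ at level $\ell\ge1$ have children $J_j=(t_{j-1},t_j]$ for $j=1,\dots,k$, where $k\le k_\ell$. We call the prefixes $I_j=(t_0,t_j]$ \emph{checkpoints} of level $\ell$. In round $t$ the algorithm does the following.
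\begin{enumerate}[leftmargin=*]
\item Prune, and run Filter$(\{t\})$ in exact mode.
\item Run Filter on every checkpoint that ends at $t$. Call the resulting active set $S_t$.
\item Advance the recursive procedure Correct$([T],u_{[n]})$ of Algorithm~\ref{alg:correct} through round $t$.
\end{enumerate}
Put $S_0=[n]$, $P_t=P_{S_t}$ and $\pi_t=\pi_{S_t}$. By Lemma~\ref{lem:filter}, all these sets are safe, and
\begin{equation}\label{eq:cert}
0\preceq B_I(S_t)\preceq\lambda_0\Id\qquad\text{for every leaf or checkpoint $I$ ending at $t$.}
\end{equation}
The rest of this subsection is deterministic, given these facts.

The procedure defines an \emph{ideal output} $\nu_t$ for each round. A node $I=(t_0,t_k]$ receives weights $w\in\mathcal A_{S_{t_0}}$ and tries to keep $\nu_I$ close to $X_I^\top\pi_{t_k}(w)$. It returns a vector $f_I$ on $I$ that approximates the difference. Lines 5--7 for child $J_j$ are executed at the end of round $t_j$, and use only the data revealed by then.

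\begin{algorithm}[ht]
\caption{Correct$(I,w)$, for a node $I$ at level $\ell$}\label{alg:correct}
\begin{algorithmic}[1]
\STATE If $I=\{t\}$ is a leaf, set $\nu_t=X_t^\top\pi_t(w)$ and return $f_I=0$.
\STATE Set $\Lambda=6\ell-1$, $\gamma=1/(60L\sqrt{k_\ell})$ and $y_0=0$.
\FOR{$j=1,\dots,k$}
\STATE Let $w_j=\pi_{t_{j-1}}(w-Xy_{j-1})$ and $f_{J_j}=\text{Correct}(J_j,w_j)$.
\STATE Let $\Delta_j=w_j-\pi_{t_j}(w_j)$. Form the vector $r_j=(X_{I_{j-1}}^\top\Delta_j,\ f_{J_j})$ on $I_j$.
\STATE Let $H_j=\Lambda\lambda_0\Id-B_{I_j}(S_{t_j})$. Find $v_j$ such that $\zeta_j=H_jv_j-r_j$ has $\|\zeta_j\|\le\gamma\|r_j\|$.
\STATE Set $y_j=y_{j-1}+v_j$, a vector on $I_j$.
\ENDFOR
\STATE Return a vector $f_I$ with $\|f_I-H_ky_k\|\le\gamma\|H_ky_k\|$.
\end{algorithmic}
\end{algorithm}

For a node $I$ with input $w$ and last round $t$, let $D_I=\|w-\pi_t(w)\|^2$. This measures how far the removals during $I$ move its weights. Let $D'_I$ be the sum of $D_J$ over all proper descendants $J$ of $I$. The next lemma is the additive composition of levels.

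\begin{lemma}\label{lem:energy}
Every node $I$ at level $\ell$ satisfies
\[
\|f_I\|^2/\lambda_0+D'_I\le6\ell D_I .
\]
If $\ell\ge1$, then also $\|y_j\|^2\le D_I/\lambda_0$, $\ \|r_j\|^2\le6\ell\lambda_0D_{J_j}$, and $\|H_ky_k\|^2\le6\ell\lambda_0D_I$.
\end{lemma}

\begin{proof}
We use induction on $\ell$. The case of a leaf is trivial. Let $\ell\ge1$, so that $\Lambda\ge5$ and $\gamma\le1/(10\Lambda\sqrt k)$. Put $E_j=P_{t_{j-1}}-P_{t_j}$. By \eqref{eq:cert} and the safety of $S_{t_j}$,
\begin{gather}
H_j=\theta\,\Id-X_{I_j}^\top P_{t_j}X_{I_j},\qquad(\Lambda-1)\lambda_0\Id\preceq H_j\preceq\Lambda\lambda_0\Id,\label{eq:H}\\
X_{I_{j-1}}^\top E_jX_{I_{j-1}}=B_{I_{j-1}}(S_{t_{j-1}})-B_{I_{j-1}}(S_{t_j})\preceq\lambda_0\Id,\label{eq:E}
\end{gather}
where $\theta$ does not depend on $j$. We use nothing else about the data. So we may rescale to $\lambda_0=1$, dividing $X,f,r,\zeta$ by $\sqrt{\lambda_0}$, dividing $H,\theta$ by $\lambda_0$, and multiplying $y,v$ by $\sqrt{\lambda_0}$. Abbreviate $D_j=D_{J_j}=\|\Delta_j\|^2$ and $D_j'=D'_{J_j}$.

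Let $z_j=\pi_{t_{j-1}}(w)-\pi_{t_j}(w)$ and $g_j=E_jXy_{j-1}$. Then $\Delta_j=z_j-g_j$. By \eqref{eq:range}, all three vectors lie in the range of $E_j$. These ranges are mutually orthogonal, so $\sum_j\|z_j\|^2=D_I$.

Consider the potential $\Phi_j=y_j^\top H_jy_j$, with $\Phi_0=0$. As $y_{j-1}$ is supported on $I_{j-1}$,
\[
y_{j-1}^\top H_jy_{j-1}=\Phi_{j-1}+\|g_j\|^2,\qquad\langle y_{j-1},r_j\rangle=\langle Xy_{j-1},\Delta_j\rangle=\langle g_j,\Delta_j\rangle .
\]
Expand $\Phi_j$ and use $\|g_j\|^2+2\langle g_j,\Delta_j\rangle=\|z_j\|^2-D_j$. This gives
\begin{equation}\label{eq:step}
\Phi_j-\Phi_{j-1}=\|z_j\|^2-D_j+v_j^\top H_jv_j+2\langle y_{j-1},\zeta_j\rangle .
\end{equation}
By \eqref{eq:E} and the induction hypothesis,
\[
\|r_j\|^2\le D_j+6(\ell-1)D_j-D_j'=(\Lambda-4)D_j-D_j' .
\]
This proves the bound on $r_j$. It also controls the last two terms of \eqref{eq:step}:
\begin{align*}
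(\Lambda-2)\,v_j^\top H_jv_j&\le\frac{\Lambda-2}{\Lambda-1}(1+\gamma)^2\|r_j\|^2\le\|r_j\|^2\le(\Lambda-4)D_j-D_j',\\
2(\Lambda-2)\langle y_{j-1},\zeta_j\rangle&\le2\Lambda\gamma\|y_{j-1}\|\sqrt{\Lambda D_j}\le D_j+\Lambda^3\gamma^2\|y_{j-1}\|^2 .
\end{align*}
Define $\Psi_j=(\Lambda-2)\Phi_j+\sum_{i\le j}(D_i+D'_i)$. Then
\[
\|y_j\|^2\le\frac{\Psi_j}{(\Lambda-1)(\Lambda-2)}\le\frac{3\Psi_j}{\Lambda^2}.
\]
Multiplying \eqref{eq:step} by $\Lambda-2$, we obtain $\Psi_j\le(1+3\Lambda\gamma^2)\Psi_{j-1}+(\Lambda-2)\|z_j\|^2$. Since $3k\Lambda\gamma^2\le0.03/\Lambda$,
\[
\Psi_j\le e^{0.03/\Lambda}(\Lambda-2)D_I\qquad\text{for all }j\le k .
\]
The bounds on $\|y_j\|^2$ and on $\|H_ky_k\|^2\le\Lambda\Phi_k$ follow. Finally,
\[
\|f_I\|^2+D'_I\le(1+\gamma)^2\frac{\Lambda}{\Lambda-2}\Psi_k\le e^{0.23/\Lambda}\Lambda D_I\le(\Lambda+1)D_I=6\ell D_I .\qedhere
\]
\end{proof}

At the root, $D_{[T]}=\|u_{[n]}-u_{S_T}\|^2\le3\eps$. Hence
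\begin{equation}\label{eq:total}
\|f_{[T]}\|^2\le18L\eps\lambda_0,\qquad\sum_{\text{all nodes }I}D_I\le21L\eps .
\end{equation}
It remains to check that $f_{[T]}$ is close to the true discrepancy.

\begin{lemma}\label{lem:ideal}
The ideal outputs satisfy $\|\nu-\mu^*\|=O(\delta\sqrt L)$.
\end{lemma}

\begin{proof}
For a node $I$ with input $w$ and last round $t$, put $\eta_I=\nu_I-X_I^\top\pi_t(w)-f_I$. This is zero at a leaf. At an internal node put $p_0=0$ and
\[
p_j=\nu_{I_j}-X_{I_j}^\top\pi_{t_j}(w)-H_jy_j .
\]
By \eqref{eq:H} and the definition of $w_j$,
\[
p_{j-1}=\nu_{I_{j-1}}-\theta y_{j-1}-X_{I_{j-1}}^\top w_j,\qquad
p_j+H_jv_j=\nu_{I_j}-\theta y_{j-1}-X_{I_j}^\top\pi_{t_j}(w_j).
\]
The last vector equals $p_{j-1}+X_{I_{j-1}}^\top\Delta_j$ on $I_{j-1}$, and $\eta_{J_j}+f_{J_j}$ on $J_j$. Thus $p_j=p_{j-1}+\eta_{J_j}-\zeta_j$, and
\[
\eta_I=\sum_j\eta_{J_j}+e_I,\qquad\text{where }e_I=H_ky_k-f_I-\sum_j\zeta_j .
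\]
By Cauchy--Schwarz and Lemma~\ref{lem:energy},
\[
\|e_I\|^2\le(k+1)\gamma^2\cdot6L\lambda_0\Big(D_I+\sum_jD_{J_j}\Big)\le\frac{\lambda_0}{300L}\Big(D_I+\sum_jD_{J_j}\Big).
\]
Now $\eta_{[T]}$ is the sum of the $e_I$ over the internal nodes. Each $e_I$ is supported on $I$, and each round lies in $L$ internal nodes. So \eqref{eq:total} gives $\|\eta_{[T]}\|^2\le L\sum_I\|e_I\|^2\le L\eps\lambda_0$. Therefore $\nu-\mu(S_T)=f_{[T]}+\eta_{[T]}$ has norm $O(\sqrt{L\eps\lambda_0})=O(\delta\sqrt L)$. Since $[T]$ is a checkpoint, \eqref{eq:cert} and Lemma~\ref{lem:basic} give $\|\mu(S_T)-\mu^*\|=O(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may assume $K\le T$. Take $T_\ell=K^\ell$ and $L=\lceil\log_KT\rceil$. Run every filter in exact mode, store the weights explicitly, and output $\hat\mu_t=\nu_t$. By Lemmas~\ref{lem:filter} and~\ref{lem:ideal}, the error bound holds w.h.p.

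By \eqref{eq:H}, each step of the iteration $v\gets v+(r_j-H_jv)/(\Lambda\lambda_0)$ shrinks the residual by a factor of at least $5$. So line 6 of Algorithm~\ref{alg:correct} needs $O(\log(1/\gamma))$ products with $H_j$. A leaf therefore costs $\tO(nd)$, and a checkpoint of level $\ell$ costs $\tO(ndT_\ell)$, filtering included. There are at most $2T/T_{\ell-1}$ checkpoints of level $\ell$. Each level thus costs $\tO(KnM)$.
\end{proof}

\subsection{A Shallow Tree via Sampling}

We now implement the same algorithm in sampled mode. Put $\mathcal W=nM+M^2/\brho^2$.

\begin{lemma}\label{lem:impl}
For any tree as above with $T_L\le2T$, there is an online algorithm that, with probability at least $0.99$, has error $O(\delta\sqrt L)$ and running time
\[
\tO\bigg(\mathcal W\sum_{\ell=1}^L\Big(1+\frac{T_\ell^3}{T\,T_{\ell-1}^2}\Big)\bigg).
\]
\end{lemma}

\begin{proof}
Note that $L=O(\log T)$. At level $\ell$, write $m=d\min\{T_\ell,T\}$.

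\emph{Preparation.} After step 1 of round $t$, subtract the current active mean from that round's reports, and add it back to the output. This translates $\mu^*$ and $\nu$ and has no effect on the analysis above. From then on $\sum_{i\in S}\|x_t^{(i)}\|^2\le nd(1+\lambda_0)$. For each sensor, keep the prefix sums over $t$ of $\|x^{(i)}_t\|^2$. Also keep the sum of the active points on the revealed coordinates, at cost $O(M)$ per removal. Then every checkpoint stays prepared. This work and all executions of step 1 cost $\tO(nM)$ in total.

\emph{Filtering.} At level $\ell$ use sampled mode with $q=sm/M$. By Lemma~\ref{lem:filter}, this level makes at most $2s/q=2M/m$ full passes during the entire run. They cost $\tO(nM)$ together. Since $s\le\eps n\le\brho n$, the remaining cost of a call is $\tO(n+\mathcal W(m/M)^2)$.

\emph{Linear algebra.} Draw $\tilde B$ within $\gamma\lambda_0$ of $B_{I_j}(S_{t_j})$, and let $\tilde H_j=\Lambda\lambda_0\Id-\tilde B\succeq3\lambda_0\Id$. The iteration used above finds $v_j$ with $\|\tilde H_jv_j-r_j\|\le\gamma\|r_j\|/2$ in $\tO(1)$ steps. Then $\|v_j\|\le\|r_j\|/(2\lambda_0)$, so $\|H_jv_j-r_j\|\le\gamma\|r_j\|$, as required. Likewise $f_I=\tilde H_ky_k$ is a valid return value. The cost per checkpoint is $\tO(n+k_\ell m^2/\brho^2)$.

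\emph{Residuals.} We never form the weight vectors. By induction down the tree, the input of a node that starts after round $a$ is
\begin{equation}\label{eq:input}
u_{S_a}-P_aX\bar y,
\end{equation}
where $\bar y$ is the sum of the current vectors $y$ of its proper ancestors. Its entry at $i\in S_a$ is
\[
\frac{\sqrt n}{|S_a|}-\frac1{\sqrt n}\langle x^{(i)}-\mu(S_a),\bar y\rangle .
\]
We record $\bar y$ and $\langle\mu(S_a),\bar y\rangle$ when the node starts. Each entry can then be computed exactly in time $O(M)$. The map $\pi_{t_j}$ spreads the weight of the removed sensors evenly over $S_{t_j}$. Hence
\[
X_{I_{j-1}}^\top\Delta_j=\frac1{\sqrt n}\sum_{i\in S_{t_{j-1}}\setminus S_{t_j}}(w_j)_i\,\big(x^{(i)}-\mu(S_{t_j})\big)_{I_{j-1}} .
\]
So $r_j$ is computed exactly in time $\tO(n+M)$, plus $O(M)$ per sensor removed during $J_j$. The latter costs sum to $O(nM)$ on each level.

\emph{Outputs.} When a node computes $y_j$, it also draws a vector $\hat g\in\R^n$ that estimates $Xy_j$ on $S_{t_j}$. For $y_0=0$ it takes $\hat g=0$. It uses Lemma~\ref{lem:sample}(a) with
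\[
\xi^2=\frac{n\lambda_0^2}{Lm(1+\lambda_0)},
\]
at cost $\tO(n+m^2/\brho^2)$. The entries of $\hat g$ on $S_{t_j}$ are independent and unbiased, with variance at most $\xi^2\|y_j\|^2/n$. In round $t$ we output
\[
\hat\mu_t=X_t^\top\Big(u_{S_t}-P_t\sum\hat g\Big),
\]
where the sum is over the current estimates of the $L$ ancestors of the leaf $\{t\}$. This takes time $\tO(nd)$. By \eqref{eq:input}, $\nu_t$ is the same expression with $Xy$ in place of each $\hat g$.

The estimates $\hat g$ influence nothing but the outputs, so we may condition on all the other randomness. By \eqref{eq:cert}, $\|P_tX_t\|_F^2=\tr Q_{\{t\}}(S_t)\le d(1+\lambda_0)$. Also $P_t$ ignores the entries outside $S_t$. By Lemma~\ref{lem:energy}, the estimates of one node $I$ therefore satisfy
\[
\sum_{t\in I}\E\|X_t^\top P_t(\hat g-Xy)\|^2\le\frac{\xi^2}n\cdot\frac{D_I}{\lambda_0}\cdot m(1+\lambda_0)=\frac{\lambda_0D_I}L,
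\]
where $\hat g$ and $y$ are the ones current in round $t$. Cauchy--Schwarz over the $L$ ancestors and \eqref{eq:total} give
\[
\E\|\hat\mu-\nu\|^2\le\lambda_0\sum_ID_I=O(L\delta^2).
\]
By Markov's inequality, $\|\hat\mu-\nu\|=O(\delta\sqrt L)$ with probability at least $0.995$. Lemma~\ref{lem:ideal} completes the error bound.

\emph{Total time.} Apart from $\tO(nM)$ per level, a checkpoint of level $\ell$ costs $\tO(n+M+k_\ell\mathcal W(T_\ell/T)^2)$. There are at most $2T/T_{\ell-1}$ of them, and $(n+M)T\le\mathcal W$. This gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $h=\lceil\log_2T\rceil$ and $g=\lfloor\log_2K\rfloor\ge1$. Define
\[
h_0=0,\qquad h_{i+1}=\min\big\{h,\lceil(3h_i+g)/2\rceil\big\},
\]
and let $L$ be the first index with $h_L=h$. For $i<L$ we have $h+g\ge h_i+g\ge(3/2)^ig$. Hence $L=O(\log(2+\log_KT))$. Take $T_\ell=2^{h-h_{L-\ell}}$. With $i=L-\ell$,
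\[
\frac{T_\ell^3}{T\,T_{\ell-1}^2}\le2\cdot2^{2h_{i+1}-3h_i}\le2^{g+2}\le4K .
\]
Now apply Lemma~\ref{lem:impl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
In the subgaussian setting, $\tilde\Omega(M/\eps^2)$ samples are $(\eps,O(\eps\sqrt{\log(1/\eps)}))$-stable with probability at least $0.95$; see \cite[Section 2]{KDXL24} and \cite{DK23}. Since $\brho\ge\eps$, we have $M/\brho^2=O(n)$, and Theorem~\ref{thm:main}(b) applies.

For bounded covariance we use the standard truncation argument. Let $n\ge CM\log(2M)/\eps$ for a large constant $C$. In the analysis only, replace by $\mu^*$ each clean sample with $\|x-\mu^*\|^2>100M/\eps$. A sample is replaced with probability at most $\eps/100$. By Cauchy--Schwarz, this moves the population mean by at most $\sqrt\eps$. By the Markov, Chebyshev and matrix Bernstein inequalities respectively, the following hold together with probability at least $0.97$:
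\begin{itemize}[leftmargin=*]
\item at most $\eps n$ samples are replaced;
\item the new empirical mean is within $2\sqrt\eps$ of $\mu^*$;
\item the new empirical second moment about $\mu^*$ is at most $2\Id$.
\end{itemize}
Another application of Cauchy--Schwarz shows that the new set is $(2\eps,5\sqrt\eps)$-stable. The input is a $2\eps$-corruption of it. Here $\brho=1$ and $M\le n$, so Theorem~\ref{thm:main}(b) applies again.
\end{proof}

\section{Worst-Case Time per Round}\label{sec:worst}

In exact mode, the expensive rounds are known in advance. We run a few copies of the algorithm on shifted trees, and give each round to a copy that has no pending work.

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
The proof of Theorem~\ref{thm:main}(a) uses only an upper bound on the number of coordinates per round. It therefore allows \emph{empty} rounds, which have no coordinates and need no output.

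We may assume $2\le K\le T$. Put
\[
N=\lceil\sqrt K\rceil+\lceil\log_2T\rceil+2,\qquad L=\lceil\log_NT\rceil+1\le N-1 .
\]
Run $L$ separate copies of the exact-mode algorithm, indexed by $p=0,\dots,L-1$. Each has its own counters, horizon $N^L$, and $T_\ell=N^\ell$. Copy $p$ regards round $t$ as its own round $t+o_p\le N^L$, where
\[
o_p=p\,(1+N+\dots+N^{L-2}).
\]
Its first $o_p$ rounds are empty. They leave the counters at zero and the weights uniform, so they are skipped. Its rounds after $T+o_p$ are also empty, and are needed only in the analysis.

For $1\le j\le L-1$, call copy $p$ \emph{$j$-busy} in round $t$ if $(t+o_p)\bmod N^j<N^{j-1}$. Modulo $N^j$ we have $o_p\equiv p(N^j-1)/(N-1)$. Since $p\le N-2$, distinct offsets are at cyclic distance at least $N^{j-1}$. So for each $j$ at most one copy is $j$-busy, and in every round some copy is not busy at all. Give that copy the round's data and use its output. The other copies get an empty round.

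The copies estimate disjoint sets of coordinates. On each set, the input is an $\eps$-corruption of an $(\eps,\delta)$-stable set. So w.h.p.\ every copy has error $O(\delta\sqrt L)$. The total error is $O(\delta L)=O(\delta(1+\log_KT))$.

It remains to schedule the work of a copy. Consider its own round $t'$, and let $j\le L-1$ be largest with $N^j\mid t'$. Only checkpoints of level at most $j+1$ end at $t'$, so this round generates $\tO(ndN^{j+1})$ work. If $j=0$, assign that work to $t'$ itself. If $j\ge1$, spread it evenly over the $N^{j-1}$ rounds starting at $t'$, in all of which the copy is $j$-busy. Each round is then assigned $\tO(LndN^2)=\tO(Knd)$ work. No earlier work is outstanding in a round in which the copy is not busy.

The copy actually executes its work in order of arrival, at this maximum rate. Its backlog is never larger than the backlog of the schedule just described. Hence, whenever it is given a round's data, it produces the output within that round.
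\end{proof}

\begin{thebibliography}{DKKLMS16}

\bibitem[AS24]{AS24} D.~Adil and T.~Saranurak. Decremental $(1+\eps)$-approximate maximum eigenvector: dynamic power method. arXiv:2402.17929, 2024.

\bibitem[BE81]{BE81} R.~Bar-Yehuda and S.~Even. A linear-time approximation algorithm for the weighted vertex cover problem. \emph{J. Algorithms}, 2(2), 1981.

\bibitem[BLSS20]{BLSS20} J.~van den Brand, Y.~T. Lee, A.~Sidford, and Z.~Song. Solving tall dense linear programs in nearly linear time. In \emph{STOC}, 2020.

\bibitem[BS80]{BS80} J.~L. Bentley and J.~B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. \emph{J. Algorithms}, 1(4), 1980.

\bibitem[CDG19]{CDG19} Y.~Cheng, I.~Diakonikolas, and R.~Ge. High-dimensional robust mean estimation in nearly-linear time. In \emph{SODA}, 2019.

\bibitem[Cha98]{Cha98} T.~M. Chan. Approximate nearest neighbor queries revisited. \emph{Discrete Comput. Geom.}, 20, 1998.

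\bibitem[CHW12]{CHW12} K.~L. Clarkson, E.~Hazan, and D.~P. Woodruff. Sublinear optimization for machine learning. \emph{J. ACM}, 59(5), 2012.

\bibitem[DHL19]{DHL19} Y.~Dong, S.~B. Hopkins, and J.~Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. In \emph{NeurIPS}, 2019. arXiv:1906.11366.

\bibitem[DK23]{DK23} I.~Diakonikolas and D.~M. Kane. \emph{Algorithmic High-Dimensional Robust Statistics}. Cambridge University Press, 2023.

\bibitem[DKKLMS16]{DKKLMS16} I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra, and A.~Stewart. Robust estimators in high dimensions without the computational intractability. In \emph{FOCS}, 2016.

\bibitem[DKPP22]{DKPP22} I.~Diakonikolas, D.~M. Kane, A.~Pensia, and T.~Pittas. Streaming algorithms for high-dimensional robust statistics. In \emph{ICML}, 2022.

\bibitem[DKW82]{DKW82} C.~Davis, W.~M. Kahan, and H.~F. Weinberger. Norm-preserving dilations and their applications to optimal error bounds. \emph{SIAM J. Numer. Anal.}, 19(3), 1982.

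\bibitem[FKV04]{FKV04} A.~Frieze, R.~Kannan, and S.~Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. \emph{J. ACM}, 51(6), 2004.

\bibitem[HSK99]{HSK99} B.~Hassibi, A.~H. Sayed, and T.~Kailath. \emph{Indefinite-Quadratic Estimation and Control}. SIAM, 1999.

\bibitem[KDXL24]{KDXL24} D.~M. Kane, I.~Diakonikolas, H.~Xiao, and S.~Liu. Online robust mean estimation. In \emph{SODA}, 2024. arXiv:2310.15932.

\bibitem[LRV16]{LRV16} K.~A. Lai, A.~B. Rao, and S.~Vempala. Agnostic estimation of mean and covariance. In \emph{FOCS}, 2016.

\bibitem[OvL81]{OvL81} M.~H. Overmars and J.~van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. \emph{Inform. Process. Lett.}, 12(4), 1981.

\bibitem[Par78]{Par78} S.~Parrott. On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem. \emph{J. Funct. Anal.}, 30(3), 1978.

\bibitem[RV07]{RV07} M.~Rudelson and R.~Vershynin. Sampling from large matrices: an approach through geometric functional analysis. \emph{J. ACM}, 54(4), 2007.

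\bibitem[Tro15]{Tro15} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8(1--2), 2015.

\end{thebibliography}
\end{document}
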